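\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\large \textbf{LOWER BOUNDS FOR NEURAL NETWORKS WITH LIMITED THRESHOLDS AND A FIXED NUMBER OF NEURONS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We consider single hidden layer networks with a fixed number of neurons, thresholds in a bounded interval and free outer coefficients. We prove that they are nowhere dense in $C[0,1]$ whenever the activation function is bounded and real analytic, or bounded and merely quasianalytic near the points determined by the thresholds. If the nonzero weights stay away from zero and infinity, the same is true for every continuous activation function. Matching constructions show that, for weights on $k$ lines, the least number of neurons that guarantees density is $k$ in a non-quasianalytic class and $k+1$ in a quasianalytic class, while no number is enough for bounded quasianalytic functions. In one variable we also describe the compact sets on which these obstructions occur.

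\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A basic question about a neural network model is how severely its parameters can be restricted before it loses the ability to approximate. We consider this question for networks with one hidden layer, that is, for the functions
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma (\mathbf{w}^{i}\cdot \mathbf{x}-\theta _{i}),\qquad \mathbf{x}\in\mathbb{R}^d. \tag{1.1}
\end{equation*}
Here $\sigma$ is a continuous activation function, $r$ is the number of neurons, and $\mathbf{w}^i$, $\theta_i$, $c_i$ are the weights, the thresholds and the outer coefficients. If nothing is restricted, the functions (1.1) are dense in $C(X)$ for all compact $X$ exactly when $\sigma$ is not a polynomial \cite{LLPS}.

Two kinds of restrictions are known to be harmless. First, the thresholds may be confined to any open interval $\Theta$, provided that $\sigma$ is not a polynomial on $-\Theta$ (see \cite{Hornik,Pinkus}). The number $r$ then grows with the accuracy. Second, for $d=1$ the number $r$ may be fixed if $\sigma$ is built for the purpose. Maiorov and Pinkus \cite{MP} achieved this with three neurons and a real analytic, strictly increasing $\sigma$ which is sigmoidal, that is, has the limits $0$ and $1$ at $-\infty$ and $+\infty$. Guliyev and Ismailov \cite{GI1,GI2} gave computable smooth versions with one and two neurons. In these constructions the approximants are stored one after another in the graph of $\sigma$, and they are reached by thresholds that tend to infinity.

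Ismailov and Savas \cite{IS} obtained results of both kinds for weights lying on $k$ lines $\mathbb{R}\mathbf{a}^1,...,\mathbb{R}\mathbf{a}^k$. Call a compact set $X$ a \textit{density set} if no nonzero measure on $X$ has zero image under all the maps $\mathbf{x}\mapsto\mathbf{a}^i\cdot\mathbf{x}$. On such sets they proved density with thresholds from an interval and arbitrarily many neurons \cite[Theorem 2.4]{IS}. For a special $\sigma\in C^\infty$, they also proved density with $k$ neurons and arbitrary thresholds \cite[Theorem 2.6]{IS}. This raises the question of whether the two restrictions can be imposed together, and at what price.

The negative results that we know of do not answer it. For $d\geq2$ a fixed number of neurons never suffices on a set with interior (see \cite{ALRV,GI2}), but density sets then have no interior. Pseudo-dimension bounds exclude density when $\sigma$ is given by finitely many elementary operations \cite{PRV}, and compactness excludes it when all parameters, including the $c_i$, are bounded \cite{Kurkova,PRV}. With free $c_i$, counting parameters is not enough. Marcinkiewicz \cite{Mar} found a continuous $\sigma$ such that every measurable function on $[0,1]$ is an almost everywhere limit of quotients $(\sigma(y+h)-\sigma(y))/h$ with $h\to0$. These are networks with two neurons, unit weights and small thresholds. It is known that these particular quotients cannot be universal in $L^1$ (see the survey \cite{GE}).

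Our aim is to determine how far \cite[Theorem 2.6]{IS} can be improved in this direction. The main result is a lower bound (Theorem 2.5). It shows, in particular, that with bounded thresholds no bounded analytic activation function has the property found by Maiorov and Pinkus, whatever the weights and the fixed number of neurons. From it we obtain all the limitations on the lengths of weights and the interval of thresholds that are compatible with a fixed number of neurons (Theorem 2.6), and the least such number (Theorem 2.7). Theorem 2.9 shows that the geometric hypotheses of the lower bound are exact.

Two ideas in the proof are borrowed. Dividing a family of functions by a monomial after resolving the singularities of its squared norm is a device of Watanabe's singular learning theory \cite{Wat}; for related inequalities in compact analytic families see \cite{RY}. Splitting a module of differential operators into a free part and a remainder is familiar from the algebraic theory of linear systems. What we add is a way to apply the first idea to functions that are only continuous, and to weights that tend to infinity at different rates.

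\bigskip

\begin{center}
{\large \textbf{2. Results on the number of neurons}}
\end{center}

Let $\mathbf{a}^1,...,\mathbf{a}^k\in\mathbb{R}^d\setminus\{\mathbf{0}\}$ and $T,\Theta\subset\mathbb{R}$. Put $W=\{t\mathbf{a}^i:t\in T,\ i=1,...,k\}$ and
\begin{equation*}
\mathcal{M}_{r}(\sigma ;W,\Theta )=\Big\{ \sum_{i=1}^{r}c_{i}\sigma (\mathbf{w}^{i}\cdot\mathbf{x}-\theta _{i}):\ c_{i}\in \mathbb{R},\ \mathbf{w}^{i}\in W,\ \theta _{i}\in \Theta\Big\}.
\end{equation*}
The setting of \cite{IS} is $T=\mathbb{R}$. In one variable we write $\mathcal{M}_r(\sigma;T,\Theta)$. By the Hahn--Banach theorem, $X$ is a density set if and only if the sums $\sum_{i}g_i(\mathbf{a}^i\cdot\mathbf{x})$ with $g_i\in C(\mathbb{R})$ are dense in $C(X)$ (see \cite[Lemma 2.1]{IS}).

We measure smoothness by Denjoy--Carleman classes. Let $M=(M_n)$ be a nondecreasing, logarithmically convex sequence with $M_0=1$ and $\sup_{n\geq1}(M_{n+1}/M_n)^{1/n}<\infty$. For an open set $U\subset\mathbb{R}^e$, the class $C_M(U)$ consists of the smooth functions that satisfy
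\[
|\partial^\beta f|\leq C^{|\beta|+1}|\beta|!\,M_{|\beta|}\quad\text{for all }\beta
\]
on each compact subset, with $C$ depending on $f$ and the subset. It contains the real analytic functions, which correspond to $M_n\equiv1$. It is closed under products, composition and differentiation (see \cite{BM}), and clearly under integration in one variable over a compact interval. The class is \textit{quasianalytic} if
\[
\sum_n \frac{M_n}{(n+1)M_{n+1}}=\infty .
\]
By the Denjoy--Carleman theorem, a function of such a class on an interval is zero as soon as it vanishes on a subinterval. We call a function quasianalytic if it belongs to some quasianalytic class.

We use the following form of resolution of singularities. It is due to Hironaka \cite{Hir} in the analytic case; for quasianalytic classes see Bierstone and Milman \cite[Section 5]{BM}.

\bigskip

\textbf{Proposition 2.1.} \textit{Let $g\not\equiv0$ be quasianalytic on an open ball $U\subset\mathbb{R}^e$, and let $K\subset U$ be compact. There are finitely many smooth maps $\pi_\nu$ from $e$-dimensional manifolds into $U$, and compact sets $K_\nu$ in these manifolds, such that $K\subset\bigcup\pi_\nu(K_\nu)$ and the following holds. Every point of each manifold is the origin of a coordinate system in which $g\circ\pi_\nu$ is a monomial times a smooth function without zeros.}

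\bigskip

The difficulty with free outer coefficients is that neurons may almost cancel, and what remains can be magnified at will. The next lemma controls this remainder. In it, $B$ stands for a differential operator in $p$ with constant coefficients, and $(BG)_p$ is the functional $\psi\mapsto B\langle G_p,\psi\rangle$.

\bigskip

\textbf{Lemma 2.2.} \textit{Let $U\subset\mathbb{R}^e$ be an open ball and $V\subset\mathbb{R}$ an open set. Let $G_p$, $p\in U$, be distributions on $V$ such that $\langle G_p,\psi\rangle$ is smooth in $p$ for every $\psi\in C_c^\infty(V)$. Let $p\mapsto S_p$ be a smooth map into a Hilbert space such that $\|S_p\|^2$ is quasianalytic and}
\begin{equation*}
(BS)_p=0\ \Longrightarrow\ (BG)_p=0\qquad\text{\textit{for all $B$ and all $p\in U$.}} \tag{2.1}
\end{equation*}
\textit{If $p_j\to p_0\in U$, then the following statements hold along a subsequence.}

\textit{1) There are numbers $C,N$ and a compact set $K\subset U$ such that for all $j$ and all $\psi\in C_c^\infty(V)$}
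\begin{equation*}
|\langle G_{p_j},\psi\rangle|\leq C\|S_{p_j}\|\max_{|\beta|\leq N}\ \max_{p\in K}|\partial_p^\beta\langle G_p,\psi\rangle| . \tag{2.2}
\end{equation*}

\textit{2) Either all $S_{p_j}$ are zero, or $G_{p_j}/\|S_{p_j}\|\to(BG)_{p_0}$ weakly for some $B$ with $(BS)_{p_0}\neq0$.}

\begin{proof} If $S\equiv0$, then $G\equiv0$ by (2.1). Otherwise apply Proposition 2.1 to $\|S_p\|^2$. Passing to a subsequence, we obtain a smooth map $\pi$, defined near a closed cube $Q$ centered at the origin, and points $x_j\to0$ with $\pi(x_j)=p_j$, such that
\begin{equation*}
\|S_{\pi(x)}\|=|x^\alpha|\,u(x),\qquad x\in Q, \tag{2.3}
\end{equation*}
where $\alpha$ is a multi-index and $u$ is positive and continuous. We have used here that a nonnegative monomial has even exponents.

Denote the coordinates of $x$ by $\xi_1,...,\xi_e$. By (2.3), $\partial_{\xi_i}^l(S\circ\pi)=0$ on $Q\cap\{\xi_i=0\}$ for $l<\alpha_i$. By the chain rule and (2.1), the function $H(x)=\langle G_{\pi(x)},\psi\rangle$ has the same property. Taylor's formula, applied in each variable in turn, gives
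\[
H(x)=\frac{x^\alpha}{\alpha!}\int_{[0,1]^e}(\partial^\alpha H)(z_1\xi_1,...,z_e\xi_e)\,d\mu(z),
\]
where the probability measure $\mu$ depends only on $\alpha$. Together with (2.3), this proves (2.2) with $K=\pi(Q)$ and $N=|\alpha|$.

We may assume that the numbers $x_j^\alpha$ are all zero or all of one sign. In the second case the formula shows that $H(x_j)/\|S_{p_j}\|$ tends to $\pm\partial^\alpha H(0)/(\alpha!\,u(0))$. This limit equals $\langle(BG)_{p_0},\psi\rangle$ for an operator $B$ which does not depend on $\psi$. The same formula for $S\circ\pi$ shows that $S_{p_j}/\|S_{p_j}\|\to(BS)_{p_0}$. Hence $\|(BS)_{p_0}\|=1$.
\end{proof}

\bigskip

If $\sigma$ is only continuous, we shall produce an analytic family $S_p$ by convolution with a Gaussian. This operation is not local, and so it may destroy relations that hold between the neurons on an interval. We therefore first turn local relations into global ones. For a column $\varphi=(\varphi_i)$ and a row $P=(P_i)$ of ordinary differential operators, we write $P\varphi=\sum_i P_i\varphi_i$, with derivatives taken in the sense of distributions.

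\bigskip

\textbf{Lemma 2.3.} \textit{Let $\varphi_1,...,\varphi_n\in C(\mathbb{R})$. Let $\mathcal{I}$ be either the family of nonempty open subintervals of a given bounded interval, or the family of half-lines $(R,\infty)$, $R>0$. In the second case assume that the $\varphi_i$ are bounded. Then there are $I_0\in\mathcal{I}$, real analytic functions $u_i$ on $I_0$ and tempered distributions $v_i$ on $\mathbb{R}$ such that $\varphi=u+v$ on $I_0$ and the following holds. If $P$ has polynomial coefficients and $P\varphi$ is real analytic on some $I\in\mathcal{I}$, $I\subset I_0$, then $Pv=0$ on $\mathbb{R}$.}

\begin{proof} Let $\mathcal{E}$ be the ring of ordinary differential operators with rational coefficients. It has no zero divisors and admits left and right division with remainder. Hence the left module $\mathcal{E}^n$ of rows is Noetherian, and finitely generated torsion-free $\mathcal{E}$-modules are free (see \cite[Chapter 3]{Jac}).

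For $I\in\mathcal{I}$, let $\mathcal{A}(I)$ be the submodule of rows $P\in\mathcal{E}^n$ for which $P\varphi$ is real analytic on $I$ outside a finite set. Choose $I_1$ for which $\mathcal{A}=\mathcal{A}(I_1)$ is maximal. Then $\mathcal{A}(I)=\mathcal{A}$ for every $I\in\mathcal{I}$ contained in $I_1$.

Suppose that $EP\in\mathcal{A}$, where $0\neq E\in\mathcal{E}$. Outside a finite set, $P\varphi$ solves on $I_1$ a nonsingular linear differential equation with analytic coefficients and analytic right-hand side. Thus $P\in\mathcal{A}$. It follows that $\mathcal{E}^n/\mathcal{A}$ is torsion-free, hence free, and so $\mathcal{A}$ is a direct summand of $\mathcal{E}^n$. A projection onto $\mathcal{A}$ is given by a matrix $\Pi$ over $\mathcal{E}$. Its rows lie in $\mathcal{A}$, and $P\Pi=P$ for all $P\in\mathcal{A}$.

Shrink $I_1$ within $\mathcal{I}$ so that on it the coefficients of $\Pi$ have no poles and $\Pi\varphi$ is analytic. Take a smooth function $\chi$ supported in $I_1$ and equal to $1$ on some $I_0\in\mathcal{I}$. Put
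\[
u=\Pi\varphi,\qquad v=(\mathrm{Id}-\Pi)(\chi\varphi).
\]
Then $v$ is tempered, $\varphi=u+v$ on $I_0$, and $Pv=(P-P\Pi)(\chi\varphi)=0$ for every row $P\in\mathcal{A}$ with polynomial coefficients.
\end{proof}

\bigskip

Denote by $\mathcal{H}$ the linear space of distributions of the form
\begin{equation*}
q(s)+\sum_{i=1}^nP_i\big[\sigma(\lambda_is-\theta_i)\big],\qquad\lambda_i\neq0, \tag{2.4}
\end{equation*}
where $n$ is arbitrary, $q$ is a polynomial and the $P_i$ are differential operators with polynomial coefficients. We can now describe a group of neurons whose weights and thresholds converge.

\bigskip

\textbf{Lemma 2.4.} \textit{Let $\sigma$ be continuous and $g_j(s)=\sum_{i=1}^nc_{ij}\sigma(\lambda_{ij}s-\theta_{ij})$, where $\lambda_{ij}\to\lambda_i$, $\theta_{ij}\to\theta_i$ and the $c_{ij}$ are arbitrary. In each of the cases below there are a subsequence, numbers $A_j\geq0$, an open set $V$ and an element $h\in\mathcal{H}$ with $h|_V\neq0$, such that}
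\begin{equation*}
\langle g_j',\psi\rangle=A_j\big(\langle h,\psi\rangle+o(1)\big)\qquad\text{\textit{for every }}\psi\in C_c^\infty(V). \tag{2.5}
\end{equation*}

\textit{(a) If all $\lambda_i\neq0$, then $V$ can be taken inside any prescribed open interval.}

\textit{(b) If $\sigma$ is quasianalytic on a neighborhood of $\{-\theta_1,...,-\theta_n\}$, then we can have $V\subset(0,1)$ and, for some $C,\delta>0$,}
\begin{equation*}
|g_j'(s)|\leq CA_j\qquad\text{\textit{for }}0<s<\delta. \tag{2.6}
\end{equation*}

\textit{(c) If the hypotheses of (a) and (b) hold and $\sigma$ is bounded, then we can have $V\subset(0,\infty)$, the inequality (2.6), and}
\begin{equation*}
\Big|\int g_j(\tau s)\psi'(s)\,ds\Big|\leq C_\psi A_j\qquad\text{\textit{for }}\psi\in C_c^\infty(0,\infty),\ \tau\geq\tau_\psi, \tag{2.7}
\end{equation*}
\textit{where $C_\psi$ and $\tau_\psi$ do not depend on $j$ or $\tau$.}

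\textit{If $\sigma\in C_M(\mathbb{R})$ and this class is quasianalytic, then in (b) and (c) we may instead take $V=\mathbb{R}$ and $h\in C_M(\mathbb{R})$. In that event (2.6) holds for $|s|<1$, and in (c) the inequality (2.7) holds for all $\psi\in C_c^\infty(\mathbb{R})$.}

\begin{proof} For $p=(c_i,\tilde\lambda_i,\tilde\theta_i)_{i=1}^n\in\mathbb{R}^{3n}$ put
\[
G_p=\frac{d}{ds}\sum_{i=1}^nc_i\sigma(\tilde\lambda_is-\tilde\theta_i).
\]
Normalizing the vectors of outer coefficients and passing to a subsequence, we can write $g_j'=\rho_jG_{p_j}$ with $\rho_j\geq0$ and $p_j\to p_0$. We shall construct $V$, a small ball $U$ around $p_0$ and a family $S_p$ that satisfy the hypotheses of Lemma 2.2, together with the converse of (2.1) at the center:
\begin{equation*}
(BG)_{p_0}=0\text{ on }V\ \Longrightarrow\ (BS)_{p_0}=0. \tag{2.8}
\end{equation*}
If $\sigma$ is quasianalytic on $\mathbb{R}$, it is enough to take $V=\mathbb{R}$ and $S_p=G_p|_{[0,1]}\in L^2[0,1]$. This choice will give the last assertion of the lemma.

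For the other assertions, apply Lemma 2.3 to the functions $\varphi_i(s)=\sigma(\lambda_is-\theta_i)$ with $\lambda_i\neq0$. We use subintervals of the prescribed interval in case (a), subintervals of $(0,1)$ in case (b), and half-lines in case (c). For these indices
\[
\sigma(\tilde\lambda_is-\tilde\theta_i)=\varphi_i(z_{i,p}(s)),\qquad z_{i,p}(s)=(\tilde\lambda_is-\tilde\theta_i+\theta_i)/\lambda_i,
\]
and $z_{i,p_0}$ is the identity. Take $I\in\mathcal{I}$ with $\overline I\subset I_0$, and take $U$ so small that the maps $z_{i,p}$ are increasing and send $\overline I$ into $I_0$. Define the tempered distributions
\[
G_p^{1}=\frac{d}{ds}\sum_{\lambda_i\neq0}c_i\,v_i\circ z_{i,p},
\]
and put $G_p^{0}=G_p-G_p^{1}$ on $I$. Then $G_p^0(s)$ is quasianalytic in $(p,s)\in U\times I$ if $U$ is small. Indeed, it is made up of the analytic functions $u_i\circ z_{i,p}$ and of the neurons with $\lambda_i=0$. The latter occur only in case (b), and there their arguments stay close to $-\theta_i$.

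Let $\gamma(s)=e^{-s^2}$. The function $(G_p^1*\gamma)(s)$ is real analytic in $(p,s)$, because $z\mapsto e^{-(az+b)^2}$ is a Schwartz function which depends holomorphically on $(a,b)$ for $\mathrm{Re}\,a^2>0$. Fix a compact interval $J\subset I$. In cases (b) and (c), choose $\delta\in(0,1)$ and shrink $U$ so that $G_p(s)$ is quasianalytic on a neighborhood of $U\times[0,\delta]$. Put
\[
V=I\cup(0,\delta),\qquad S_p=\big(G_p^0|_J,\ (G_p^1*\gamma)|_J,\ G_p|_{[0,\delta]}\big)\in L^2(J)\oplus L^2(J)\oplus L^2[0,\delta].
\]
In case (a), put $V=I$ and omit the third component. The function $\|S_p\|^2$ is quasianalytic.

To check (2.1), let $(BS)_p=0$. Then $(BG^0)_p$ vanishes on $J$, and hence on $I$. The entire function $(BG^1)_p*\gamma$ vanishes on $J$, and hence everywhere. Taking Fourier transforms, we get $(BG^1)_p=0$. Thus $(BG)_p=0$ on $I$, and the third component takes care of $(0,\delta)$.

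To check (2.8), note that by the chain rule
\[
(BG)_{p_0}=P\varphi+q,\qquad (BG^1)_{p_0}=Pv,
\]
with the same row $P$ of operators with polynomial coefficients. The term $q$ is a polynomial, which comes from the neurons with $\lambda_i=0$. In particular, $(BG)_{p_0}\in\mathcal{H}$. If $(BG)_{p_0}=0$ on $V$, then $P\varphi=-q$ on $I$, and Lemma 2.3 gives $Pv=0$. Then also $(BG^0)_{p_0}=0$ on $I$, so that $(BS)_{p_0}=0$.

Now apply Lemma 2.2 and put $A_j=\rho_j\|S_{p_j}\|$. If all $S_{p_j}$ are zero, then $g_j'=0$ on $V$, and (2.5) holds with $h=1$. Otherwise (2.5) holds with $h=(BG)_{p_0}$, which is nonzero on $V$ by (2.8).

For $\psi$ supported in $(0,\delta)$, the maximum in (2.2) is at most $C\|\psi\|_{L^1}$. This proves (2.6). When $V=\mathbb{R}$, the same argument applies on $(-1,1)$.

For (2.7), use (2.2) with the test function $\psi(\cdot/\tau)$, which is supported in $V$ for large $\tau$. Its pairing with $G_p$ is
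\[
-\sum_ic_i\int\sigma(\tilde\lambda_i\tau s-\tilde\theta_i)\psi'(s)\,ds=-\sum_i\frac{c_i}{|\tilde\lambda_i|}\int\sigma(\tau z)\,\psi'\Big(\frac{z+\tilde\theta_i/\tau}{\tilde\lambda_i}\Big)dz .
\]
On the right, no derivative in $p$ falls on $\sigma$. Since $\sigma$ is bounded and the $\tilde\lambda_i$ stay away from zero on the small ball $U$, each of these derivatives is bounded uniformly in $\tau\geq1$.
\end{proof}

\bigskip

For a closed set $Y\subset\mathbb{R}$, let $\ell_Y(\rho)$ be the length of the longest interval contained in $Y\cap[-\rho,\rho]$, or $0$ if there is none. We say that $Y$ is \textit{thick at the origin} if
\[
\liminf_{\rho\to0}\frac{\ell_Y(\rho)}{\rho}>0 .
\]
We are ready for the lower bound.

\bigskip

\textbf{Theorem 2.5.} \textit{Let $\sigma$ be continuous, $\Theta$ bounded and $Y\subset\mathbb{R}$ compact. Assume that one of the following conditions holds.}

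\textit{(A) The set $T\setminus\{0\}$ lies in a compact subset of $\mathbb{R}\setminus\{0\}$, and $Y$ has an interior point.}

\textit{(B) The function $\sigma$ is bounded and is quasianalytic on a neighborhood of $-\overline\Theta$, and $Y=[0,1]$.}

\textit{(C) The function $\sigma$ is bounded and belongs to a quasianalytic class $C_M(\mathbb{R})$, and $Y$ is thick at the origin.}

\textit{Then for every $r$ the set $\mathcal{M}_r(\sigma;T,\Theta)+\mathbb{R}$ is nowhere dense in $C(Y)$. In case (C), every function in its closure is of class $C_M$ on the interior of $Y$.}

\begin{proof} Let networks $F_j(y)=c_{0j}+\sum_{i=1}^rc_{ij}\sigma(t_{ij}y-\theta_{ij})$ converge to $f$ uniformly on $Y$. We claim that $f'$ coincides with an element of $\mathcal{H}$ on some open interval in $Y$.

We sort the neurons by the rate of growth of their weights. Along a subsequence, the thresholds converge and the weights converge in $[-\infty,\infty]$. We may also assume that the ratios of the unbounded weights converge in $[-\infty,\infty]$. Hence
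\[
F_j(y)=\mathrm{const}_j+\sum_{l=0}^{L}g_{lj}(\tau_{lj}y),\qquad \tau_{0j}=1,\qquad \tau_{l+1,j}/\tau_{lj}\to+\infty .
\]
Each sequence $(g_{lj})_j$ has the form considered in Lemma 2.4, and for $l\geq1$ all its limiting weights are nonzero. If there are no bounded weights, then $g_{0j}=0$, and below we take $A_{0j}=0$ and $h_0=1$.

In case (A) we have $L=0$. We absorb the neurons of weight zero into the constant and use part (a) of Lemma 2.4 inside $Y$. In case (B) we use part (b) for $l=0$ and part (c) for $l\geq1$. In case (C) we use the last assertion of the lemma. This gives numbers $A_{lj}$, sets $V_l$ and distributions $h_l$.

For each $l$ we can choose $\psi_l\in C_c^\infty(V_l)$ such that
\begin{equation*}
\langle h_l,\psi_l\rangle\neq0,\qquad \mathrm{supp}\,\psi_l\subset\tau_{lj}Y\ \text{ for all large }j. \tag{2.9}
\end{equation*}
In cases (A) and (B) the second requirement is automatic. In case (C), the sets $\tau_{lj}Y\cap[-1,1]$ contain intervals of a fixed positive length. Along a subsequence they therefore contain a common interval, and the nonzero quasianalytic function $h_l$ cannot vanish identically on it.

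For any test function $\psi$ we have
\begin{equation*}
\int F_j\Big(\frac{s}{\tau_{lj}}\Big)\psi'(s)\,ds=\sum_{m=0}^L\int g_{mj}\Big(\frac{\tau_{mj}}{\tau_{lj}}\,s\Big)\psi'(s)\,ds. \tag{2.10}
\end{equation*}
Take $\psi=\psi_l$. By (2.9), the left-hand side is bounded for $l=0$, and for $l\geq1$ it tends to $f(0)\int\psi_l'=0$. On the right, the term with $m=l$ is $-A_{lj}(\langle h_l,\psi_l\rangle+o(1))$. A term with $m>l$ is $O(A_{mj})$ by (2.7). A term with $m<l$ is $O(A_{mj}\tau_{mj}/\tau_{lj})$, by integration by parts and (2.6). Writing $A_j=1+\sum_lA_{lj}$, we obtain for large $j$
\[
A_{0j}\leq C+C\sum_{m>0}A_{mj},\qquad A_{lj}\leq C\sum_{m>l}A_{mj}+o(A_j)\quad(l\geq1).
\]
By induction from $l=L$ down to $l=1$, the second inequality gives $A_{lj}=o(A_j)$ for $l\geq1$. The first then gives $A_j\leq C+1+o(A_j)$. Consequently $A_j$ is bounded, and $A_{lj}\to0$ for $l\geq1$.

We may assume that $A_{0j}\to A$. Use (2.10) with $l=0$ and an arbitrary $\psi$ supported in $V_0\cap\mathrm{int}\,Y$. By (2.5) and (2.7), in the limit we get
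\[
f'=Ah_0\quad\text{on }V_0\cap\mathrm{int}\,Y .
\]
This proves the claim. In case (C) we have $V_0=\mathbb{R}$, so it also proves the last assertion of the theorem.

It remains to show that the functions $f$ described in the claim form a set of first category. Fix an open interval $I\subset Y$ with rational endpoints. Fix also the number $n$ and bounds for all degrees and orders in (2.4). The corresponding distributions $h$ are parametrized by an open subset of some $\mathbb{R}^e$. Take linearly independent $\zeta_0,...,\zeta_e\in C_c^\infty(I)$. The vector $(\langle h,\zeta_\nu\rangle)_{\nu=0}^e$ depends smoothly on the parameters, as a change of variable shows. Its range is therefore a countable union of compact sets of measure zero in $\mathbb{R}^{e+1}$.

On the other hand, $f\mapsto(\langle f',\zeta_\nu\rangle)_{\nu=0}^e$ is a continuous linear map of $C(Y)$ onto $\mathbb{R}^{e+1}$, and so it is open. Hence the preimage of that range is of first category. There are only countably many choices of $I$, $n$ and the bounds. Thus the closure of $\mathcal{M}_r(\sigma;T,\Theta)+\mathbb{R}$ is of first category, and by Baire's theorem it has no interior point.
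\end{proof}

\bigskip

Note that in (B) the boundedness of $\sigma$ may be replaced by the boundedness of $T$. Indeed, only the values of $\sigma$ on a compact interval are then used, and we can modify it elsewhere.

We return to $k$ directions. Given $k$, $T$ and $\Theta$, call $\sigma$ \textit{$r$-universal} if $\mathcal{M}_r(\sigma;W,\Theta)$ is dense in $C(X)$ for any $k$ directions, in any dimension, and for each of their density sets $X$. For $r=k$ this is the conclusion of \cite[Theorem 2.6]{IS}, with one $\sigma$ serving all $X$. In the lower bounds below the set $X$ does not depend on $\sigma$, so they remain true if $\sigma$ is allowed to depend on $X$.

\bigskip

\textbf{Theorem 2.6.} \textit{Let $k\geq1$, let $\Theta$ be an open interval, and let $0\in T\neq\{0\}$. Consider the conditions}

\textit{(1) $\Theta$ is unbounded; \quad (2) $T$ is unbounded; \quad (3) $0$ is a limit point of $T$.}

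\noindent\textit{A continuous function which is $r$-universal for some $r$ exists if and only if (1), (2) or (3) holds. It can be taken quasianalytic if and only if (1) or (2) holds. It can be taken bounded and quasianalytic if and only if (1) holds.}

\begin{proof} \textbf{Sufficiency.} As in \cite{MP,IS}, we store polynomials in the graph of $\sigma$. Case (1) is a minor variant of those constructions. Let $q_1,q_2,...$ be a sequence in which every polynomial with rational coefficients occurs infinitely often. Put $u_m(y)=q_m(y)e^{-\delta_my^2}$, where $\delta_m>0$ is so small that $|u_m-q_m|<1/m$ on $[-m,m]$. Norms without a subscript are supremum norms on $\mathbb{R}$.

(1) Fix $t\in T\setminus\{0\}$. Put $\varepsilon_0=1$, $\varepsilon_m=2^{-m}\varepsilon_{m-1}/(1+\|u_m\|)$ and
\[
\sigma(s)=\sum_{m\geq1}\varepsilon_mu_m\Big(\frac{s+\theta_m}{t}\Big).
\]
Choose $\theta_m\in\Theta$ successively, with $|\theta_m|$ so large that two conditions hold. The $m$-th term has modulus less than $2^{-m}$ on the complex disc $|s|\leq m$, and the sum of the earlier terms has modulus less than $\varepsilon_m/m$ at the points $ty-\theta_m$, $|y|\leq m$. Then $\sigma$ is entire and bounded on $\mathbb{R}$, and
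\[
|\varepsilon_m^{-1}\sigma(ty-\theta_m)-q_m(y)|\leq 2/m+2^{-m},\qquad|y|\leq m .
\]
Thus single neurons approximate every $g\in C(\mathbb{R})$ on compact sets. Using one neuron for each direction, we see that $\sigma$ is $k$-universal.

(2) Keep only the polynomials with $q_m(0)=0$, and fix $\theta\in\Theta$. Let $\omega\geq1$ be any function with $\omega(s)\to\infty$ as $|s|\to\infty$. Put
\[
\sigma(s-\theta)=1+\sum_{m\geq1}K_mu_m(s/t_m),\qquad K_m=m\Big(1+\sum_{l<m}K_l\|u_l\|\Big).
\]
Since $u_m(0)=0$ and $u_m$ is bounded, we can choose $t_m\in T$ so large in modulus that two conditions hold. The $m$-th term has modulus less than $2^{-m}$ on the complex disc $|s|\leq m(1+\sum_{l<m}|t_l|)$, and less than $2^{-m}\omega(s-\theta)$ on $\mathbb{R}$. Then $\sigma$ is entire, $|\sigma|\leq2\omega$ on $\mathbb{R}$, and
\[
|K_m^{-1}\sigma(t_my-\theta)-q_m(y)|\leq 2/m+2^{-m},\qquad|y|\leq m .
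\]
Single neurons now approximate every $g$ with $g(0)=0$. Since $\sigma(-\theta)=1$, one more neuron with zero weight supplies the constants. Hence $\sigma$ is $(k+1)$-universal.

(3) We construct $\sigma$ in any given class $C_M$ that is not quasianalytic. Put
\[
d_n=\min\Big\{\eta,\frac{M_n}{(n+1)M_{n+1}}\Big\},
\]
so that $\sum d_n\to0$ as $\eta\to0$. By \cite[Theorem 1.3.5]{Hor}, there is a smooth probability density supported in $[0,\sum d_n]$ whose $n$-th derivative is bounded by $2^n/(d_0\cdots d_n)$. Its primitive is a step that climbs from $0$ to $1$ on an arbitrarily short interval and has $n$-th derivative at most $C_\eta2^nn!M_n$.

Choose disjoint open intervals $I_m$ in a bounded part of $-\Theta$, with centers $-\theta_m$. Let $\chi_m$ be a difference of two such steps that is supported in $I_m$ and equals $1$ near $-\theta_m$. Choose $t_m\in T\setminus\{0\}$ so small that $\chi_m(t_my-\theta_m)=1$ for $|y|\leq m$. By the Leibniz formula, the $n$-th derivative of $\chi_m(s)q_m((s+\theta_m)/t_m)$ is bounded by $C_m4^nn!M_n$ for some $C_m>0$. Therefore
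\[
\sigma(s)=\sum_{m\geq1}\frac{1}{2^mC_m}\,\chi_m(s)\,q_m\Big(\frac{s+\theta_m}{t_m}\Big)
\]
belongs to $C_M(\mathbb{R})$. Since $2^mC_m\sigma(t_my-\theta_m)=q_m(y)$ for $|y|\leq m$, it is $k$-universal. Adding a step to the right of all the $I_m$ makes it sigmoidal.

\bigskip

\textbf{Necessity.} Let $X=\{y\mathbf{a}^1:0\leq y\leq1\}$. The map $\mathbf{x}\mapsto\mathbf{a}^1\cdot\mathbf{x}$ is injective on $X$, so $X$ is a density set. On $X$ our networks become elements of $\mathcal{M}_r(\sigma;T',\Theta)$ in the variable $y$, where $T'=\bigcup_i(\mathbf{a}^i\cdot\mathbf{a}^1)T$.

If (1), (2) and (3) all fail, then case (A) of Theorem 2.5 excludes density. If (1) fails and $\sigma$ is bounded and quasianalytic, then case (B) does. If (1) and (2) fail and $\sigma$ is quasianalytic, we use case (B) and the note after that theorem.
\end{proof}

\bigskip

For the weights considered in \cite{IS}, the numbers of neurons in these constructions cannot be reduced.

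\bigskip

\textbf{Theorem 2.7.} \textit{Let $T=\mathbb{R}$, and let $\Theta$ be a bounded open interval.}

\textit{1) If $C_M$ is not quasianalytic, then the least $r$ for which $C_M(\mathbb{R})$ contains an $r$-universal function is $k$. It is attained by a sigmoidal function.}

\textit{2) If $C_M$ is quasianalytic, then the least such $r$ is $k+1$. It is attained by entire functions of arbitrarily slow unbounded growth on $\mathbb{R}$.}

\textit{3) A bounded quasianalytic function is not $r$-universal for any $r$.}

\begin{proof} Part 3) and the upper bounds were obtained in Theorem 2.6 and its proof. For the lower bounds, let $\mathbf{a}^1,...,\mathbf{a}^k$ be the coordinate vectors of $\mathbb{R}^k$, and let $X$ be the union of the segments $[\mathbf{0},\mathbf{a}^i]$. Every continuous function on $X$ has the form $\sum g_i(x_i)$, so $X$ is a density set. A neuron is nonconstant on at most one of the segments. Hence at least $k$ neurons are needed.

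Now let $\sigma$ be quasianalytic and nonconstant. By Theorem 2.5, the note after it and Baire's theorem, some $g\in C[0,1]$ lies outside the closures of all the sets $\mathcal{M}_1(\sigma;[-n,n],\Theta)+\mathbb{R}$, $n=1,2,...$ This function is nonconstant, and we may assume that $g(0)=1$. Define $f(y\mathbf{a}^i)=g(y)$, and suppose that networks with $k$ neurons converge to $f$ on $X$.

Eventually these networks have exactly one nonconstant neuron on each segment. On a fixed segment, therefore,
\[
c_j\big[\sigma(t_jy-\theta_j)-\sigma(-\theta_j)\big]\to g(y)-1
\]
uniformly on $[0,1]$. By the choice of $g$ we have $|t_j|\to\infty$. Substituting $y=s/|t_j|$, we find that
\[
|c_j|\max_{0\leq s\leq1}|\sigma(s\,\mathrm{sgn}\,t_j-\theta_j)-\sigma(-\theta_j)|\to0 .
\]
The maximum is bounded away from zero, because $\Theta$ is bounded and $\sigma$ is constant on no interval. Thus $c_j\to0$. This holds for each of the $k$ neurons, so the values of the networks at the origin tend to $0$. But $f(\mathbf{0})=1$, a contradiction.
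\end{proof}

\bigskip

Next we show that the hypotheses on $Y$ in cases (A) and (C) of Theorem 2.5 cannot be weakened. The reason is that on a set without long intervals a small function can have any prescribed derivative. This observation also underlies the theorem of Marcinkiewicz.

\bigskip

\textbf{Lemma 2.8.} \textit{Let $w\in C_c^\infty(\mathbb{R})$ and $\varepsilon>0$. There are $R,\delta>0$ such that, for every closed set $Z$ with $\ell_Z(R)<\delta$, some $\kappa\in C_c^\infty(\mathbb{R})$ satisfies $0\leq\kappa\leq\varepsilon$, $\int\kappa\leq\varepsilon$ and $\kappa'=w$ on $Z$.}

\begin{proof} Let $R$ be a positive integer with $\mathrm{supp}\,w\subset[1-R,R-1]$, and let $\kappa_0$ be a primitive of $w$. Divide $[-R,R]$ into consecutive closed intervals $J_i$ of length $\delta=1/n$, $n\geq2$. Each $J_i$ contains an open interval $O_i$ that misses $Z$. Let $\kappa_1$ be a smooth function that equals $\min_{J_i\cup J_{i+1}}\kappa_0$ between $O_i$ and $O_{i+1}$, is monotone on each $O_i$, and equals $\kappa_0$ before the first and after the last $O_i$. Then $\kappa_1'=0$ on $Z$. The function $\kappa=\kappa_0-\kappa_1$ is supported in $[-R,R]$ and satisfies $0\leq\kappa\leq2\delta\|w\|$. It remains to take $n$ large.
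\end{proof}

\bigskip

\textbf{Theorem 2.9.} \textit{Let $Y\subset\mathbb{R}$ be compact, and let $\Theta$ be a bounded open interval.}

\textit{1) Let $T$ be a nonempty compact subset of $\mathbb{R}\setminus\{0\}$. The set $\mathcal{M}_r(\sigma;T,\Theta)$ is dense in $C(Y)$ for some $r$ and some continuous $\sigma$ if and only if $Y$ has no interior point. In that case $r=2$ is enough.}

\textit{2) The set $\mathcal{M}_r(\sigma;\mathbb{R},\Theta)$ is dense in $C(Y)$ for some $r$ and some bounded quasianalytic $\sigma$ if and only if $Y$ is not thick at the origin. In that case $r=7$ is enough, and $\sigma$ can be taken entire, strictly increasing and sigmoidal.}

\begin{proof} \textbf{Sufficiency.} Translating $\sigma$, we may assume that $0\in\Theta$.

1) We follow Marcinkiewicz. Fix $t\in T$, put $Z=tY$, and choose $w_m\in C_c^\infty(\mathbb{R})$ forming a dense sequence in $C(Z)$. Put $\sigma_0=0$ and $h_0=1$. By Lemma 2.8 there is $\sigma_m\in C_c^\infty(\mathbb{R})$ with
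\[
\|\sigma_m-\sigma_{m-1}\|\leq2^{-m}h_{m-1},\qquad\sigma_m'=w_m\text{ on }Z.
\]
Choose $h_m\in(0,h_{m-1})$ so that $-h_m\in\Theta$ and the difference quotient of $\sigma_m$ with step $h_m$ is within $2^{-m}$ of $w_m$ on $Z$. For $\sigma=\lim\sigma_m$, the same difference quotient is within $3\cdot2^{-m}$ of $w_m$ on $Z$.

2) Put $Du(s)=s^2u''(s)$. The operator $D$ commutes with dilations, and for smooth $\sigma$
\begin{equation*}
(D\sigma)(ty)=\lim_{h\to0}h^{-2}\big[\sigma((1+h)ty)-2\sigma(ty)+\sigma((1-h)ty)\big] \tag{2.11}
\end{equation*}
uniformly on $Y$. Let $\mathcal{U}$ be the cone of entire functions $u$ such that $u(0)=0$ and $u'|_{\mathbb{R}}$ is a nonnegative Schwartz function. Let $\mathcal{C}$ be the space of continuous functions that vanish at $0$ and at $\pm\infty$. We need two facts, valid for all $b\in\mathcal{C}$ and $\varepsilon>0$.

(i) Some $u\in\mathcal{U}$ satisfies $|Du-b|<\varepsilon$ on $Y$.

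(ii) There are arbitrarily large $t$ for which some $v\in\mathcal{U}$ satisfies $\int v'\leq\varepsilon$ and $|Dv-b|<\varepsilon$ on $tY$.

To prove them, we may assume that $b\in C_c^\infty(\mathbb{R}\setminus\{0\})$. Put $w(s)=b(s)/s^2$. It is enough to find a nonnegative $\kappa\in C_c^\infty(\mathbb{R})$ with $\kappa'=w$ on the set in question, and in (ii) with $\int\kappa\leq\varepsilon$. Indeed, we can then convolve $\kappa$ with a narrow Gaussian probability density and take the primitive that vanishes at $0$. For (i), add a large constant to a primitive of $w$ and cut it off away from $Y$. For (ii), use Lemma 2.8. It applies because $Y$ is not thick at the origin, so that $\ell_{tY}(R)=t\,\ell_Y(R/t)<\delta$ for arbitrarily large $t$.

Let $(b_m)$ be a dense sequence in $\mathcal{C}$, and let $\sigma_0(s)=\int_0^se^{-z^2}dz$. Suppose that $\sigma_{m-1}\in\mathcal{U}$ has been constructed, and put $\varepsilon=2^{-m}$. Take $u$ from (i) with $b=b_m$. Choose $\alpha>0$ and then $\eta\in(0,1)$ so that
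\[
\alpha\int u'\leq\varepsilon,\qquad\eta\big(\|D\sigma_{m-1}\|+\alpha\|Du\|\big)\leq\varepsilon .
\]
Take $t$ and $v$ from (ii) with $b=(\alpha\eta)^{-1}D\sigma_{m-1}$, and put
\[
\sigma_m(s)=\sigma_{m-1}(s)+\alpha u(s/t)+v(s/\tau).
\]
Define $(E_m\phi)(y)=\alpha^{-1}(D\phi)(ty)-\eta(D\phi)(\tau ty)$. Then
\begin{align*}
(E_m\sigma_m)(y)=Du(y)&+\eta\big[b(ty)-Dv(ty)\big]\\
&-\eta\big[D\sigma_{m-1}(\tau ty)+\alpha Du(\tau y)\big]+\alpha^{-1}Dv(ty/\tau).
\end{align*}
For large $\tau$ this is within $4\varepsilon$ of $b_m$ on $Y$.

Since $u(0)=v(0)=0$, we can take first $t$ and then $\tau$ so large that two further conditions hold. We have $|\sigma_m-\sigma_{m-1}|\leq\varepsilon$ on the complex disc $|s|\leq m$, and $|E_l(\sigma_m-\sigma_{m-1})|\leq\varepsilon$ on $Y$ for all $l<m$. The limit $\sigma$ is then entire, $\sigma'$ is positive and integrable on $\mathbb{R}$, and
\[
|E_m\sigma-b_m|\leq5\cdot2^{-m}\quad\text{on }Y.
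\]
Adding a constant and multiplying by a positive number, we make $\sigma$ sigmoidal, and then $\sigma(0)>0$. By (2.11), six neurons approximate every element of $\mathcal{C}$ on $Y$. A seventh neuron with zero weight gives the constants.

\bigskip

\textbf{Necessity.} Apply case (A) of Theorem 2.5 for part 1) and case (C) for part 2).
\end{proof}

\bigskip

\textbf{Remark.} Theorem 2.9 settles the case $k=1$ in every dimension, since $\mathbf{x}\mapsto\mathbf{a}^1\cdot\mathbf{x}$ then maps a density set homeomorphically onto a compact subset of $\mathbb{R}$. For $k\geq2$, the constructions can serve the $k$ projections of a density set in turn. They give density with $2k$ and $6k+1$ neurons, respectively, if every projection satisfies the corresponding condition. In the other direction, Theorem 2.5 applies to the intersection of $X$ with any line through the origin. We do not have a description of individual sets $X$ that closes the gap between these conditions for $k\geq2$.

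\bigskip

\textbf{Examples.} In all three examples, $\Theta$ is a bounded open interval.

(1) Let $\sigma$ be the function of Maiorov and Pinkus. With arbitrary thresholds, three neurons approximate every element of $C[0,1]$. With thresholds in $\Theta$, by case (C) of Theorem 2.5, the function $|y-1/2|$ is at a positive distance from $\mathcal{M}_r(\sigma;\mathbb{R},\Theta)$ for every $r$.

(2) Let $Y=\{0\}\cup\bigcup_{n\geq1}[2^{-n},(1+\delta_n)2^{-n}]$, where $0<\delta_n\leq1/2$. If $\delta_n\to0$, however slowly, then seven neurons with a suitable analytic sigmoidal function are dense in $C(Y)$. If $\inf\delta_n>0$, then no fixed number of neurons is enough for any bounded analytic function.

(3) Theorem 2.5 cannot be strengthened to a lower bound for the error that is uniform in $\sigma$. Let $K\subset C[0,1]$ be compact, and let $(\varepsilon_r)$ be any decreasing sequence of positive numbers. We claim that there is an entire $\sigma$, bounded on $\mathbb{R}$, such that every $f\in K$ is within $\varepsilon_r$ of $\mathcal{M}_r(\sigma;\mathbb{R},\Theta)$ for all $r\geq1$.

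After an affine change of the argument of $\sigma$, we may assume that $[-1,0]\subset\Theta$. Take pairwise incommensurable $h_m>0$ with $\sum h_m\leq1$. Place rescaled copies of a finite net of $K$ on disjoint subintervals of $(0,h_m)$, extend to a continuous $h_m$-periodic function of mean zero, and take a Fej\'er sum. This gives a trigonometric polynomial $u_m$ of mean zero such that every $f\in K$ is within $\varepsilon_{2^m}/2$ of some $u_m(ty+s_0)$ with $0\leq s_0\leq h_m$.

Let $\Delta_m$ be the product of the forward difference operators with steps $h_1,...,h_{m-1}$. By incommensurability, $u_m=\Delta_mv_m$ for some $h_m$-periodic trigonometric polynomial $v_m$. Moreover, $\Delta_mv_l=0$ for $l<m$. If $\eta_m>0$ decrease fast enough, then $\sigma=\sum\eta_mv_m$ is entire and bounded on $\mathbb{R}$, and
\[
\|\eta_m^{-1}\Delta_m\sigma-u_m\|\leq\varepsilon_{2^m}/2 .
\]
The function $\eta_m^{-1}(\Delta_m\sigma)(ty+s_0)$ is a network with $2^{m-1}$ neurons and thresholds in $[-1,0]$. Choosing $m$ with $2^{m-1}\leq r<2^m$ proves the claim.

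\begin{thebibliography}{99}

\bibitem{ALRV} J.M. Almira, P.E. Lopez-de-Teruel, D.J. Romero-Lopez, F. Voigtlaender, Negative results for approximation using single layer and multilayer feedforward neural networks, arXiv:1810.10032.

\bibitem{BM} E. Bierstone, P.D. Milman, Resolution of singularities in Denjoy--Carleman classes, \textit{Selecta Math. (N.S.)} 10 (2004), 1--28.

\bibitem{GE} K.-G. Grosse-Erdmann, Universal families and hypercyclic operators, \textit{Bull. Amer. Math. Soc.} 36 (1999), 345--381.

\bibitem{GI1} N.J. Guliyev, V.E. Ismailov, A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function, \textit{Neural Comput.} 28 (2016), 1289--1304.

\bibitem{GI2} N.J. Guliyev, V.E. Ismailov, On the approximation by single hidden layer feedforward neural networks with fixed weights, \textit{Neural Networks} 98 (2018), 296--304.

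\bibitem{Hir} H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II, \textit{Ann. of Math.} 79 (1964), 109--326.

\bibitem{Hor} L. H\"ormander, \textit{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{Hornik} K. Hornik, Some new results on neural network approximation, \textit{Neural Networks} 6 (1993), 1069--1072.

\bibitem{IS} V.E. Ismailov, E. Savas, Measure theoretic results for approximation by neural networks with limited weights, arXiv:2304.01880.

\bibitem{Jac} N. Jacobson, \textit{The Theory of Rings}, Amer. Math. Soc., 1943.

\bibitem{Kurkova} V. K\r{u}rkov\'a, Approximation of functions by perceptron networks with bounded number of hidden units, \textit{Neural Networks} 8 (1995), 745--750.

\bibitem{LLPS} M. Leshno, V.Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \textit{Neural Networks} 6 (1993), 861--867.

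\bibitem{MP} V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, \textit{Neurocomputing} 25 (1999), 81--91.

\bibitem{Mar} J. Marcinkiewicz, Sur les nombres d\'eriv\'es, \textit{Fund. Math.} 24 (1935), 305--308.

\bibitem{PRV} P. Petersen, M. Raslan, F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, \textit{Found. Comput. Math.} 21 (2021), 375--444.

\bibitem{Pinkus} A. Pinkus, Approximation theory of the MLP model in neural networks, \textit{Acta Numerica} 8 (1999), 143--195.

\bibitem{RY} N. Roytwarf, Y. Yomdin, Bernstein classes, \textit{Ann. Inst. Fourier} 47 (1997), 825--858.

\bibitem{Wat} S. Watanabe, \textit{Algebraic Geometry and Statistical Learning Theory}, Cambridge Univ. Press, 2009.

\end{thebibliography}

\end{document}
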